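# On the memory needed to test identity to a given distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-state machine reads an unending i.i.d. stream and must decide whether its law equals a known distribution $q$ or is $\varepsilon$-far from $q$ in total variation. Published bounds on the number of states this takes depend on $q$ only through the alphabet size. We determine the number of states that a randomized machine needs, up to a universal constant factor, for every discrete $q$, every distance $\varepsilon\le 1/4$ and every error probability $\delta\le 1/3$. The answer involves the $2/3$-norm that governs instance-optimal sample complexity. Unlike the standard bounds on sample complexity, our upper and lower bounds are the same function of the same $\varepsilon$. The main tool is a second-order perturbation bound for stationary distributions that needs no mixing assumption. It uses commute times to divide the states of any machine among the input symbols, so that lower bounds from different probability scales add up.

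## 1 Introduction

The cost of a goodness-of-fit test is usually measured in samples. A device that monitors a stream faces the opposite constraint: it has as many samples as it wants, but can occupy only finitely many states. Such a device typically never settles on an answer. Its state keeps moving, and its quality is the long-run fraction of time in which it is right (Hellman and Cover, 1970). How many states does it need to recognize a given distribution $q$?

Berg, Ordentlich and Shayevitz (2022) posed this question for the uniform distribution on $n$ symbols. At constant error probability they proved an upper bound of $O(n\log n/\varepsilon)$ and a lower bound of $\Omega(n+1/\varepsilon)$. The reduction of Goldreich (2016) carries the upper bound over to every $q$ on $n$ symbols. These bounds do not say which distributions are easy to recognize, and they give nothing on infinite alphabets.

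For sample complexity, Valiant and Valiant (2017) answered the corresponding question instance by instance. Their lower bound perturbs symbols of many different probabilities at once and adds up the information that each contributes. Memory has no evident additivity of this kind, since a machine might use the same states to examine frequent symbols and rare ones.

**Contributions.** Our first contribution is a formula for the memory complexity of identity testing that is tight in $q$, $\varepsilon$ and $\delta$ simultaneously (Theorem 1, Section 3).

Our second contribution supplies the missing additivity (Theorem 2, Section 4). We assign to each parameter of an $S$-state Markov chain a *share*, with the shares summing to $O(S)$. Every group of at least four parameters has a spread-out direction in which the curvature of the stationary log-odds is controlled by the share of that group alone.

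Section 5 evaluates the formula on examples. The appendices contain complete proofs.

### 1.1 Related work

**Inference with finite memory.** Hellman and Cover (1970) solved the case of two simple hypotheses. Leighton and Rivest (1986) used the Markov chain tree theorem to study the estimation of a bias. See Berg et al. (2024) for a survey. The closest work is that of Berg et al. (2022). We reuse their observation that a vertex of a suitable polytope gives a distant input law with the same stationary distribution. Our tester races two rare events, as do the run-based machines of Berg et al. (2021). Trade-offs between memory and samples (Diakonikolas et al., 2019; Canonne and Yang, 2023) concern a regime with far more memory.

**Instance-optimal testing.** At constant confidence, the sample complexity of testing identity to $q$ is governed by the $2/3$-norm of $q$ after its largest atom and a light tail are removed (Valiant and Valiant, 2017). The upper and lower bounds remove tails of different mass and can therefore be far apart; see Blais et al. (2019). Diakonikolas et al. (2018) found the optimal dependence on $\delta$ in the worst case over $q$. We take paired perturbations from Paninski (2008), and their size $q_x^{2/3}$ from Valiant and Valiant. Our choice of perturbation depends on the machine.

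**Perturbation of Markov chains.** Derivative formulas for stationary distributions go back to Schweitzer (1968), and O'Cinneide (1993) gave entrywise bounds that do not depend on mixing. Part (a) of Theorem 2 is a known non-reversible form of Foster's theorem (Foster, 1949; Tetali, 1999; Doyle and Steiner, 2011), which we reprove. The new statement is part (b). Its proof samples according to commute times, much as Spielman and Srivastava (2011) sample according to effective resistances.

## 2 Testers as Markov chains

Section 2.1 defines the problem. Section 2.2 collects the standard facts that we use.

### 2.1 Testing with finite memory

The alphabet is finite or countable. An *$S$-state machine* consists of an initial state, a stochastic $S\times S$ matrix $P_x$ for each symbol $x$, and a function $\varphi:[S]\to[0,1]$. On reading $x$ the machine moves according to $P_x$, and in state $u$ it accepts with probability $\varphi(u)$.

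If the input is i.i.d. with law $p$, the state $U_t$ is a Markov chain with transition matrix $P(p)=\sum_x p_xP_x$. The long-run acceptance rate
$$f(p)=\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\varphi(U_t)$$
always exists. We call $p$ *far* if $d_{\rm TV}(p,q)=\sum_x(q_x-p_x)_+\ge\varepsilon$.

**Definition 1 (Memory complexity).** A machine is a *$(q,\varepsilon,\delta)$-tester* if $f(q)\ge1-\delta$ and $f(p)\le\delta$ for every far $p$. The least number of states of such a tester is $S^*(q,\varepsilon,\delta)$.

### 2.2 Stationary odds and commute times

Let $P$ be irreducible with stationary law $\pi$, and let $\varphi$ take values in $(0,1)$. Write $f=\pi\varphi$ and $F=\log\frac f{1-f}$. Logarithms are natural.

**Tree theorem.** By the Markov chain tree theorem, $\pi(u)$ is proportional to a sum of products of $S-1$ entries of $P$, one product for each spanning tree directed towards $u$. Hence, if $P'$ is stochastic and $aP\le P'\le bP$ entrywise with $a>0$, then
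$$|F(P')-F(P)|\le (S-1)\log(b/a).\tag{1}$$

**Commute times.** Let $T_K=\min\{t\ge0:U_t\in K\}$ and $R(u,v)=\mathbb E_uT_v+\mathbb E_vT_u$. For nonempty $K$, let $G_K(u,j)$ be the expected number of visits to $j$ before time $T_K$, starting from $u$. During a round trip from $v$ to $u$ and back, the expected number of visits to $j$ is $\pi(j)R(u,v)$ (Aldous and Fill, 2002, Proposition 2.3). In particular,
$$G_{\{u\}}(v,v)=\pi(v)R(u,v).\tag{2}$$

**Time reversal.** Hats refer to the reversed chain $\hat P(v,u)=\pi(u)P(u,v)/\pi(v)$. Reversing paths gives
$$\pi(u)G_K(u,j)=\pi(j)\hat G_K(j,u).\tag{3}$$

## 3 The memory complexity of every reference distribution

Order the symbols so that $q_1\ge q_2\ge\cdots$, and pad the sequence with zeros if it is finite. Define
$$\mu=1-q_1,\qquad \tau_m=\sum_{x>m}q_x,\qquad B_m=\Big(\sum_{x=2}^m q_x^{2/3}\Big)^{3/2},\qquad L=\log\frac1\delta .$$

**Theorem 1.** *There are universal constants $c,C>0$ such that, for every $q$, every $0<\varepsilon\le1/4$ and every $0<\delta\le1/3$,*
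$$c\,M(q,\varepsilon,\delta)\le S^*(q,\varepsilon,\delta)\le C\,M(q,\varepsilon,\delta),$$
*where*
$$M(q,\varepsilon,\delta)=\min_{m\ge1:\ \tau_m<\varepsilon}\left\{m+\frac{\sqrt L\,B_m}{\varepsilon-\tau_m}+\frac{L}{\log\big(1+\frac{\varepsilon-\tau_m}{\mu}\big)}\right\}.$$
*The last term is read as $0$ when $\mu=0$.*

The formula describes a tester that watches the $m$ most likely symbols. The remaining symbols can hide a distance of $\tau_m$, so it must detect a discrepancy of $\varepsilon-\tau_m$ on those it watches. The first term pays for visiting the watched symbols. The second pays for detecting a discrepancy spread over them. The third is the Hellman–Cover cost of rejecting a single alternative.

The upper bound is proved in Appendix A. With $O(\sum_xk_x)$ states, a machine can make its stationary odds of rejection equal to
$$\delta\prod_x\cosh\big(k_x\log(p_x/q_x)\big).$$
Small deviations thus accumulate quadratically, although the machine stores no running sum. At constant confidence we take $k_x$ proportional to $q_x^{2/3}$, rounded up.

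## 4 Dividing the states among the symbols

The tester above devotes separate states to separate symbols. The next theorem shows that, to second order, an arbitrary machine obeys the same budget.

Let $P$ be irreducible on $S$ states, and let $\varphi$ take values in $(0,1)$. Let $D_1,\dots,D_d$ be matrices with zero row sums such that $\sum_i|D_i|\le\kappa P$ entrywise. For $z$ near $0$, let $F(z)$ be the stationary log-odds under $P+\sum_iz_iD_i$.

**Definition 2 (Share).** The share of a set $I\subseteq[d]$ is
$$s(I)=\sum_{i\in I}\sum_{u,v}\pi(u)\,|D_i(u,v)|\,R(u,v).$$

**Theorem 2.**

*(a) The total share satisfies $s([d])\le2\kappa(S-1)$.*

*(b) For every $I$ with $|I|\ge4$, there is a vector $\xi\in[-1,1]^d$, supported on $I$, such that*
$$\|\xi\|_2^2\ge\frac{|I|}2\qquad\text{and}\qquad \big|\xi^\top\nabla^2F(0)\,\xi\big|\le\frac{24\,s(I)^2}{|I|}.$$

*Proof sketch.* Sample about $|I|/2$ states according to their contributions to $s(I)$. Choose $\xi$ so that, to first order, it changes neither the acceptance rate nor the stationary probabilities of the sampled states. The relative change at any other state is then bounded by the share that the reversed chain encounters before it meets a sampled state. This is $O(s(I)/|I|)$ on average. The second derivative is a weighted sum of these relative changes, with total weight $O(s(I))$. Appendix B gives the details.

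The lower bound of Theorem 1 follows by a maximum principle. We first rearrange the tail of $q$ without changing the stationary distribution. We then maximize $F$ plus a convex quadratic over a box of perturbations of the remaining symbols.

At a maximizer, $F$ must curve downwards in every direction supported on the coordinates that are interior to the box. By part (b), each probability scale with at least four such coordinates consumes a definite share. By part (a), a small machine cannot pay for all of them. The maximizer therefore lies far from $q$, yet its acceptance odds are too high. Appendix C carries this out.

## 5 Examples

The following rates come from substituting into Theorem 1. The last three rows take $\delta=1/3$.

| Reference distribution | Order of $S^*$ |
|---|---|
| Uniform on $n\ge2$ symbols | $n+(\sqrt{nL}+L)/\varepsilon$ |
| $q_x\propto x^{-\alpha}$ on all positive integers, $\alpha>1$ fixed | $\varepsilon^{-\max\{1,\,1/(\alpha-1)\}}$ |
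| $q_x\propto x^{-3/2}$ on $[n]$, with $n\ge4$ and $\varepsilon\le1/n$ | $(\log n)^{3/2}/\varepsilon$ |
| Two atoms of mass $(1-\tau)/2$ and $n$ of mass $\tau/n$, with $\tau<\varepsilon$ and $n\ge(\varepsilon-\tau)^{-2}$ | $1/(\varepsilon-\tau)$ |

The first row is the case studied by Berg et al. (2022). For randomized machines, it improves both of their bounds.

In the third row, each dyadic range of symbols has $2/3$-norm $O(1)$. The entire factor $(\log n)^{3/2}$ comes from combining scales, so an argument confined to one nearly uniform part of $q$ would miss it.

In the fourth row, changing $\varepsilon$ by a constant factor can change the answer by an arbitrarily large factor. This is why it matters that both bounds use the same $\varepsilon$.

## 6 Discussion and conclusion

We have determined the memory complexity of identity testing for every discrete reference distribution. Measured in bits, Theorem 1 is exact up to an additive constant. We close with three remarks.

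*The lower bound assumes nothing about the dynamics.* It covers reducible, periodic and non-reversible machines. Commute times may be enormous, but they enter only after multiplication by stationary flows.

*The upper bound uses randomization.* Transition probabilities may be arbitrary real numbers, as in the model of Hellman and Cover. The tester of Berg et al. (2022) is deterministic. We do not determine the deterministic complexity for general $q$.

*Time is not counted.* Our tester may need exponentially many samples in its number of states before it approaches stationarity. The trade-off between states and samples for a given $q$ is a separate question.

## Appendix A. Proof of the upper bound in Theorem 1

If $\mu=0$, two states suffice: accept until a symbol other than $1$ appears, and reject from then on. Assume $\mu>0$. Note that $L\ge1$.

**The machine.** Fix finitely many sets $A_i$ of symbols with $\beta_i=q(A_i)>0$, and integers $k_i\ge1$. Put $\alpha_i=p(A_i)$.

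The machine is in one of two modes, *accept* or *reject*, and outputs its mode. It reads the stream in blocks, each made of one segment of $2k_i$ samples for every $i$. Whether segment $i$ is *passed* depends on the mode.

- In accept mode, toss a fair coin. On heads, pass if all $2k_i$ samples lie in $A_i$. On tails, pass with probability $\beta_i^{2k_i}$.
- In reject mode, pass if the first $k_i$ samples lie in $A_i$ and an independent coin of bias $\beta_i^{k_i}$ shows heads.

If all segments of a block are passed, reject mode switches to accept, and accept mode switches to reject with probability $\delta$. Otherwise the mode stays the same.

The state records the mode, the position in the block, and one of three flags: failed, checking or idle. This takes at most $12\sum_ik_i$ states.

From block to block, the mode is a two-state Markov chain. It leaves accept mode with probability $a$ and reject mode with probability $b$, where
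$$a=\delta\prod_i\tfrac12\big(\alpha_i^{2k_i}+\beta_i^{2k_i}\big)>0,\qquad b=\prod_i(\alpha_i\beta_i)^{k_i}.$$
Thus $f(p)=b/(a+b)$, and $f(q)=1/(1+\delta)\ge1-\delta$.

If some $\alpha_i=0$, then $f(p)=0$. Otherwise, with $\ell_i=|\log(\alpha_i/\beta_i)|$, we have $a/b=\delta\prod_i\cosh(k_i\ell_i)$. It therefore suffices that every far $p$ with all $\alpha_i>0$ satisfy
$$\sum_i\log\cosh(k_i\ell_i)\ge2L.\tag{4}$$

We use the inequality
$$\log\cosh y\ge\rho y-\rho^2\qquad(0\le\rho\le1).\tag{5}$$
It holds because the convex conjugate of $\log\cosh$ at $\rho$ is $\frac{1+\rho}2\log(1+\rho)+\frac{1-\rho}2\log(1-\rho)$, which is at most $\rho^2$.

**Choice of parameters.** Let $m$ attain the minimum in $M$, so that $q_m>0$, and put $\Delta=\varepsilon-\tau_m$. Take
$$A_1=\{x:x\ne1\},\qquad k_1=\Big\lceil\frac{6L}{\log(1+\Delta/\mu)}\Big\rceil .$$
For $2\le i\le m$, take
$$A_i=\{i\},\qquad \rho_i=\min\big\{1,\sqrt L\,(q_i/B_m)^{1/3}\big\},\qquad k_i=\Big\lceil\frac{6Lq_i}{\Delta\rho_i}\Big\rceil .$$
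Then $\sum_{i\ge2}\rho_i^2\le L$.

A far $p$ satisfies $\sum_{i\le m}(q_i-p_i)_+\ge\Delta$. There are two cases.

- If $q_1-p_1\ge\Delta/2$, then $\ell_1\ge\log(1+\Delta/(2\mu))\ge\frac12\log(1+\Delta/\mu)$. So $k_1\ell_1\ge3L$, and (5) with $\rho=1$ gives (4).
- Otherwise $\sum_{i=2}^m q_i\ell_i\ge\sum_{i=2}^m(q_i-p_i)_+\ge\Delta/2$. By (5), the sum in (4) is at least $\sum_{i\ge2}(\rho_ik_i\ell_i-\rho_i^2)\ge3L-L$.

Finally,
$$\sum_{i\le m}k_i\le m+\frac{6L}{\log(1+\Delta/\mu)}+\frac{6L\mu}\Delta+\frac{6\sqrt L\,B_m}\Delta\le12M,$$
where the last step uses $\log(1+\Delta/\mu)\le\Delta/\mu$. ∎

## Appendix B. Proof of Theorem 2

**Part (a).** By stationarity,
$$\mathcal E(h):=\tfrac12\sum_{u,v}\pi(u)P(u,v)\big(h(u)-h(v)\big)^2=\sum_u\pi(u)h(u)\,(h-Ph)(u).$$
This form is positive definite on functions modulo constants. Let $\psi_1,\dots,\psi_{S-1}$ be an orthonormal basis for it.

For $u\ne v$, take $h(j)=\Pr_j(T_u<T_v)$. Then $\mathcal E(h)$ equals $\pi(u)$ times the probability that the chain started at $u$ reaches $v$ before returning. That probability is $1/G_{\{v\}}(u,u)$, so (2) gives $\mathcal E(h)=1/R(u,v)$.

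Expand $h$ in the basis and apply Cauchy–Schwarz to $h(u)-h(v)=1$. This gives
$$R(u,v)\le\sum_{k=1}^{S-1}\big(\psi_k(u)-\psi_k(v)\big)^2.$$
Hence $\sum_{u,v}\pi(u)P(u,v)R(u,v)\le2(S-1)$, and (a) follows from $\sum_i|D_i|\le\kappa P$.

**Part (b).** Write $s=s(I)$. If $s=0$, then $D_i=0$ for all $i\in I$ and the claim is trivial. Otherwise put
$$\sigma(u,v)=\pi(u)R(u,v)\sum_{i\in I}|D_i(u,v)|,\qquad \omega(u)=\sum_v\big(\sigma(u,v)+\sigma(v,u)\big).$$
Then $\sum_{u,v}\sigma(u,v)=s$ and $\sum_u\omega(u)=2s$.

For $\xi\in[-1,1]^I$, let $D=\sum_{i\in I}\xi_iD_i$. Primes denote derivatives at $t=0$ along $P+tD$.

*Step 1: the second derivative.* Differentiating the stationarity equation gives
$$\pi'(\mathrm{Id}-P)=\pi D,\qquad \pi''(\mathrm{Id}-P)=2\pi'D.$$
Let $g$ solve $(\mathrm{Id}-P)g=\varphi-f$. Since the entries of $\pi''$ sum to zero, $f''=\pi''(\varphi-f)=2\pi'Dg$.

Optional stopping gives $g(v)-g(u)=\mathbb E_v\sum_{t<T_u}(\varphi(U_t)-f)$. Take absolute values and extend the sum to a full round trip:
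$$|g(v)-g(u)|\le R(u,v)\sum_j\pi(j)|\varphi(j)-f|\le2f(1-f)R(u,v).$$
The last step uses $|\varphi-f|\le\varphi(1-f)+(1-\varphi)f$. The rows of $D$ sum to zero, so $Dg(j)=\sum_vD(j,v)(g(v)-g(j))$. Therefore
$$|f''|\le4f(1-f)\sum_{j,v}\frac{|\pi'(j)|}{\pi(j)}\,\sigma(j,v).\tag{6}$$

*Step 2: a bound on Green functions.* For nonempty $K$ and all states $u,v,j$, we claim that
$$G_K(v,j)-G_K(u,j)\le\pi(j)\,R(u,v)\,\widehat{\Pr}_j(T_v<T_K).\tag{7}$$
This is clear if $v\in K$ or $v=u$. Otherwise put $K'=K\cup\{u\}$. By the strong Markov property at $T_u$, the left side is at most $G_{K'}(v,j)$. By (3),
$$G_{K'}(v,j)=\frac{\pi(j)}{\pi(v)}\hat G_{K'}(j,v)\le\frac{\pi(j)}{\pi(v)}\,\widehat{\Pr}_j(T_v<T_K)\,\hat G_{K'}(v,v).$$
By (3) and (2), $\hat G_{K'}(v,v)=G_{K'}(v,v)\le G_{\{u\}}(v,v)=\pi(v)R(u,v)$. This proves (7).

*Step 3: pinning a set of states.* Suppose that $\pi'$ vanishes on $K$. For $j\notin K$, the function $(\mathrm{Id}-P)G_K(\cdot,j)$ agrees off $K$ with the indicator of $j$. Hence
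$$\pi'(j)=\pi'(\mathrm{Id}-P)G_K(\cdot,j)=\sum_{u,v}\pi(u)D(u,v)\big(G_K(v,j)-G_K(u,j)\big).$$
Apply (7) to both orders of the pair $u,v$. We obtain
$$\frac{|\pi'(j)|}{\pi(j)}\le r_K(j):=\sum_u\omega(u)\,\widehat{\Pr}_j(T_u<T_K).\tag{8}$$
This also holds trivially for $j\in K$.

*Step 4: choosing the set.* Let $k=\lfloor|I|/2\rfloor-1\ge1$. Let $K$ consist of $k$ independent samples from $\omega/(2s)$, independent of the reversed chain.

Fix a trajectory of the reversed chain started at $j$. List the states $u_1,u_2,\dots$ in order of first visit, and put $y_l=\sum_{l'\le l}\omega(u_{l'})/(2s)$, with $y_0=0$. The event $T_{u_l}<T_K$ says that $K$ misses $u_1,\dots,u_l$, so it has probability $(1-y_l)^k$. Moreover,
$$\sum_l\omega(u_l)(1-y_l)^k=2s\sum_l(y_l-y_{l-1})(1-y_l)^k\le2s\int_0^1(1-y)^k\,dy=\frac{2s}{k+1}.$$
Thus $\mathbb E\,r_K(j)\le2s/(k+1)$ for every $j$. We may therefore fix a nonempty $K$, not depending on $\xi$, with $|K|\le k$ and
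$$\sum_{j,v}r_K(j)\,\sigma(j,v)\le\frac{2s^2}{k+1}.\tag{9}$$

*Step 5: choosing the direction.* The conditions $f'=0$ and $\pi'|_K=0$ are at most $k+1\le|I|/2$ homogeneous linear equations in $\xi$. Let $\xi$ be a vertex of the intersection of their solution space with $[-1,1]^I$. At least $|I|/2$ of its coordinates equal $\pm1$.

Since $f'=0$, we have $F''=f''/(f(1-f))$. Combining (6), (8) and (9), and using $k+1\ge|I|/3$, gives
$$|F''|\le\frac{8s^2}{k+1}\le\frac{24s^2}{|I|}.\qquad∎$$

## Appendix C. Proof of the lower bound in Theorem 1

If $\mu=0$, then $M=1$ and there is nothing to prove. Assume $\mu>0$ and fix a tester with $S$ states. We show that $m=3S$ is admissible in the definition of $M$, and that each of its three terms is $O(S)$. All implied constants are universal.

**Step 1: a finite alphabet.** We use only inputs supported on the support of $q$. If that support is infinite, choose $n>3S$ with $\tau_n\le q_{3S}$, and merge all symbols beyond $n$ into one. On reading the merged symbol, the machine draws $x$ from $q$ conditioned on $x>n$ and applies $P_x$.

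This gives an $S$-state tester for the merged distribution, and leaves $\mu$, $\tau_{3S}$ and $B_{3S}$ unchanged. So we may assume that the alphabet is finite and that $q$ has full support.

**Step 2: an irreducible machine.** Fix $0<\eta\le1/2$, and let $\mathcal P$ be the compact set of distributions $p$ with $p\ge\eta q/4$ coordinatewise.

Discard the unreachable states. Let the machine return to its initial state with probability $\gamma$ at each step, and replace $\varphi$ by $\gamma+(1-2\gamma)\varphi$. The resulting chain is irreducible for every $p\in\mathcal P$.

Its stationary law is an Abel average of the laws of the original chain, so its acceptance rate $f_\gamma(p)$ tends to $f(p)$ as $\gamma\to0$. By (1), the functions $f_\gamma$ are equicontinuous on $\mathcal P$. The convergence is therefore uniform on $\mathcal P$.

For $\delta\le1/3$ we have $2\log\frac{1-\delta}\delta>L$. So for small enough $\gamma$, the log-odds of the modified machine satisfy
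$$F(q)-F(p)\ge L\qquad\text{for every far }p\in\mathcal P.\tag{10}$$
From now on we work with this machine, which has at most $S$ states.

**Step 3: rearranging the tail.** Let $\pi$ be the stationary law under $q$, and let $h\ge0$ be an integer. Consider the nonnegative vectors $r$ satisfying
$$r_x=q_x\quad(x\le h),\qquad \sum_xr_x\,\pi P_x=\pi .$$
The second condition consists of at most $S$ equations and implies $\sum_xr_x=1$. These vectors form a polytope containing $q$.

A vertex $r$ has at most $S$ nonzero coordinates beyond $h$. Hence $Z=\{x>h:r_x=0\}$ has $q(Z)\ge\tau_{h+S}$.

The distribution $\tilde q=(1-\eta)r+\eta q$ lies in $\mathcal P$ and has stationary law $\pi$, so $F(\tilde q)=F(q)$. By (10), it is not far. Since $\tilde q=\eta q$ on $Z$, this gives
$$(1-\eta)\tau_{h+S}<\varepsilon .$$

Taking $h=0$ shows that $\tau_S<1/2$. Now take $h=2S$, fix the resulting $\tilde q$ and $Z$, and put
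$$\Delta=\varepsilon-(1-\eta)\tau_{3S}\in(0,1/4].$$
By (10), every $p\in\mathcal P$ that agrees with $\tilde q$ on $Z$ satisfies
$$\sum_{x\le2S}(q_x-p_x)_+\ge\Delta\quad\Longrightarrow\quad F(\tilde q)-F(p)\ge L.\tag{11}$$

**Step 4: a single alternative.** Let $A$ be the shortest initial segment of symbols with $q(A)\ge1/3$. Since $\tau_S<1/2$, we have $A\subseteq[S]$. Either $A=\{1\}$ or $q(A)<2/3$, so in both cases $1-q(A)\ge\mu/3$.

Let $E$ be the complement of $A\cup Z$. Then
$$\tilde q(E)=1-q(A)-\eta q(Z)\ge\tfrac12\big(1-q(A)\big)\ge\mu/6 .$$

Obtain $p$ from $\tilde q$ by multiplying by $a=1-\Delta/q(A)$ on $A$ and by $b=1+\Delta/\tilde q(E)$ on $E$. Since $a\ge1-3\Delta\ge1/4$, we have $p\in\mathcal P$, and (11) applies. Also,
$$b/a\le(1+6\Delta/\mu)(1+12\Delta)\le(1+\Delta/\mu)^{18}.$$
By (1),
$$\frac{L\mu}\Delta\le\frac L{\log(1+\Delta/\mu)}\le18S.\tag{12}$$

**Step 5: a box of alternatives.** For $1\le i\le S$, put
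$$w_i=q_{2i},\qquad\theta_i=w_i^{2/3},\qquad W=\sum_{i\le S}\theta_i>0,\qquad t=\frac{4\Delta}W .$$
Each of $q_{3i-1},q_{3i},q_{3i+1}$ is at most $w_i$, so $B_{3S}^2\le27W^3$. We will prove that
$$LW^3/\Delta^2=O(S^2).\tag{13}$$

Write $\theta(I)=\sum_{i\in I}\theta_i$, and let $H=\{i:w_i^{1/3}\ge2t\}$.

Suppose first that $\theta(H)\le W/2$. By Cauchy–Schwarz,
$$\frac{W^2}4\le\Big(\sum_{i\notin H}w_i^{1/3}\Big)\Big(\sum_{i\notin H}w_i\Big)\le2tS\mu .$$
So $W^3\le32\Delta S\mu$, and (13) follows from (12).

Now suppose that $\theta(H)>W/2$. Consider the box of $z\in\mathbb R^H$ with $|z_i|\le t\,w_i^{-1/3}$. On this box $|z_i|\le1/2$. With $e_x$ denoting the point mass at $x$, define
$$p_z=\tilde q+\sum_{i\in H}z_iw_i\,(e_{2i-1}-e_{2i}).$$
Then $p_z\ge\tilde q/2$, so $p_z\in\mathcal P$. Moreover, $p_z$ agrees with $\tilde q$ on $Z$, and the sum in (11) equals $\sum_iw_i|z_i|$.

Let $z^*$ maximize, over the box, the function
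$$\Phi(z)=F(p_z)+\lambda\sum_{i\in H}\theta_i^2z_i^2,\qquad\lambda=\frac{LW}{32\Delta^2}.$$
The quadratic term is at most $\lambda t^2W=L/2$. Since $\Phi(z^*)\ge\Phi(0)$, we get $F(\tilde q)-F(p_{z^*})\le L/2$. By (11), $\sum_iw_i|z_i^*|<\Delta$.

A coordinate at an endpoint of its interval contributes $t\theta_i$ to this sum. Such coordinates therefore have total $\theta$-weight less than $\Delta/t=W/4$. The set $J\subseteq H$ of interior coordinates thus satisfies
$$\theta(J)>W/4.\tag{14}$$

**Step 6: adding up the scales.** Apply Theorem 2 with $P=P(p_{z^*})$ and $D_i=w_i(P_{2i-1}-P_{2i})$ for $i\in H$. Both symbols of pair $i$ have probability at least $w_i/2$ under $p_{z^*}$. So we may take $\kappa=2$, and the total share is at most $4S$.

Partition $J$ into the classes
$$J_l=\{i\in J:\ 2^{-l-1}\theta_1<\theta_i\le2^{-l}\theta_1\},\qquad l\ge0.$$
The classes with at most three elements have total $\theta$-weight at most $6\theta_1$.

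Let $I$ be any other class, and let $\xi$ be the direction given by Theorem 2(b). The coordinates in $I$ are interior, so the second derivative of $\Phi$ at $z^*$ along $\xi$ is nonpositive. Also, $\theta_i\ge\theta(I)/(2|I|)$ for every $i\in I$. Hence
$$\frac{\lambda\,\theta(I)^2}{4|I|}\le2\lambda\sum_{i\in I}\theta_i^2\xi_i^2\le\frac{24\,s(I)^2}{|I|},$$
which gives $\theta(I)\le10\,s(I)/\sqrt\lambda$.

Shares are additive over disjoint sets. Summing over the classes and using (14),
$$\frac W4<6\theta_1+\frac{40S}{\sqrt\lambda}.$$
At least one of the following must therefore hold.

- $W\sqrt\lambda\le320S$. Squaring gives (13).
- $W\le48\theta_1\le48\mu^{2/3}$. Since $L\ge1$, we get $LW^3/\Delta^2\le48^3(L\mu/\Delta)^2$, and (13) follows from (12).

**Step 7: conclusion.** For every $0<\eta\le1/2$, with $\Delta=\varepsilon-(1-\eta)\tau_{3S}$, we have shown that
$$\Delta\ge\frac{L\mu}{18S},\qquad \frac L{\log(1+\Delta/\mu)}\le18S,\qquad\frac{\sqrt L\,B_{3S}}\Delta=O(S).$$
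The constants do not depend on $\eta$. Let $\eta\to0$. The first inequality shows that $\tau_{3S}<\varepsilon$, so $m=3S$ is admissible. The other two then give $M(q,\varepsilon,\delta)=O(S)$. ∎

## References

- D. Aldous and J. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Monograph, 2002.
- T. Berg, O. Ordentlich and O. Shayevitz. Deterministic finite-memory bias estimation. *COLT*, 2021.
- T. Berg, O. Ordentlich and O. Shayevitz. On the memory complexity of uniformity testing. *COLT*, 2022.
- T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225, 2024.
- E. Blais, C. Canonne and T. Gur. Distribution testing lower bounds via reductions from communication complexity. *ACM Trans. Comput. Theory*, 2019.
- C. Canonne and J. Q. Yang. Simpler distribution testing with little memory. arXiv:2311.01145, 2023.
- I. Diakonikolas, T. Gouleakis, D. Kane and S. Rao. Communication and memory efficient testing of discrete distributions. *COLT*, 2019.
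- I. Diakonikolas, T. Gouleakis, J. Peebles and E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.
- P. Doyle and J. Steiner. Commuting time geometry of ergodic Markov chains. Preprint, 2011.
- R. M. Foster. The average impedance of an electrical network. *Reissner Anniversary Volume*, 1949.
- O. Goldreich. The uniform distribution is complete with respect to testing identity to a fixed distribution. *ECCC*, 2016.
- M. Hellman and T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 1970.
- F. T. Leighton and R. Rivest. Estimating a probability using finite memory. *IEEE Trans. Inform. Theory*, 1986.
- C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, 2008.
- P. Schweitzer. Perturbation theory and finite Markov chains. *J. Appl. Probab.*, 1968.
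- D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.
- P. Tetali. Design of on-line algorithms using hitting times. *SIAM J. Comput.*, 1999.
- G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.*, 2017.
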